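# Cross-sectional relative abundances determine directed competition in sparse, weakly interacting Lotka–Volterra communities

Claude

*Autonomous unpublished manuscript*

Correlations among microbes are estimated in order to learn how taxa interact. However, a correlation has no direction, it mixes direct with indirect effects, and sequencing reports only relative abundances. Here we show that direct, directed competition can nevertheless be identified exactly from cross-sectional relative abundances. We study stationary stochastic Lotka–Volterra communities with independent environmental noise and weak interactions. Sampling fractions are arbitrary, sequencing efficiencies are unknown, and log-scale measurement errors have unknown symmetric laws with nonvanishing characteristic functions. The effect of a purely competitive taxon on a second taxon, relative to its effect on itself, is an explicit functional of the distribution of two log-ratios. These involve just one more taxon, which must be purely competitive and interact directly with neither. If all taxa are competitive and the network is sparse, a median over this third taxon recovers the whole interaction matrix up to the unknown unit of each taxon. No time series, spike-in or limit of many taxa is needed. The result concerns identification and does not supply an efficient estimator.

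---

Lin, Eggesbø and Peddada¹ introduced SECOM, which estimates linear and nonlinear correlations among taxa after correcting for sample-specific and taxon-specific biases. They regarded correlation as a first step towards describing ecological interactions. This paper asks whether the same kind of data determines the interactions themselves. There are three obstacles.

First, the data are compositional. Covariances and precision matrices of absolute abundances can be recovered under sparsity¹⁻⁴, but these are symmetric summaries. They do not say which of two taxa suppresses the other.

Secondly, dependence travels through the community. Two taxa may be correlated because of a third that was never measured, and very different networks can have similar correlations⁵.

Thirdly, a cross-sectional study contains no time ordering. In the stochastic Lotka–Volterra model used for microbial communities⁶, some interactions leave no trace in the stationary distribution⁷⁻⁹. Recent positive results for stationary diffusions¹⁰,¹¹ assume that the full state is observed, which here would mean the absolute abundance of every taxon.

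In this work, we overcome all three obstacles for weak competition with independent environmental noise. The information lies in the shape of the nonlinear relationship between two taxa, and it survives the loss of the total abundance. Assumptions and theorems are stated in the Methods section and proved in the Supplementary Methods.

## Results

### Three taxa reveal a direct effect

Let $\gamma_{jk}$ be the per-capita suppression of taxon $j$ by taxon $k$, divided by the suppression of $k$ by itself. Let $o_j$ be the observed log abundance. For distinct taxa $j,k,l$ and $\tau>1$, define

$$
\kappa_{jkl}(\tau)=\frac1{\log\tau}\,\operatorname{Re}\frac{\mathbb E\big[(o_k-o_j)\,e^{i\tau(o_k-o_l)}\big]}{\mathbb E\big[e^{i\tau(o_k-o_l)}\big]}-1,\tag{1}
$$

with the value 0 if the denominator vanishes. Only log-ratios enter (1).

Suppose that interactions are weak, the taxa coexist, and the errors are symmetric with nonvanishing characteristic functions (Assumptions 1–3). If $k$ and $l$ have only competitive links and no link to each other, Theorem 1 gives

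$$
\lim_{\tau\to\infty}\kappa_{jkl}(\tau)=\gamma_{jk}+\gamma_{jl}.\tag{2}
$$

The limit is therefore $\gamma_{jk}$ whenever $l$ has no direct effect on $j$. The reference $l$ may be statistically dependent on both $j$ and $k$. The remaining taxa may be unobserved, and their links to one another may have any sign. All indirect effects disappear from the limit.

### Recovery of a sparse network

A valid reference need not be known in advance. Suppose in addition that all $d$ taxa are competitive and that each has at most $(d-3)/4$ neighbours. Then the median of (1) over $l$ converges to $\gamma_{jk}$ (Theorem 2). This determines the interaction matrix up to a positive factor in each column. That ambiguity is unavoidable when sequencing efficiencies are unknown.

### Nonlinear relationships and blooms

Under Assumptions 1 and 2, the regression of the true log abundance of $j$ on that of a competitive taxon $k$ has asymptotic slope $-\gamma_{jk}$ in the upper tail (Theorem 3). Intuitively, a large bloom of $k$ builds up so quickly that only direct effects have time to act.

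Blooms cannot be read from the tails of a composition, because a ratio is usually large when its denominator is small. Formula (1) uses high frequencies instead. We prove that its Fourier integrals are governed by a complex point at which $k$ and $l$ have abundances proportional to $i\tau$ and $-i\tau$. The slope law still holds at that point.

### Illustration: two communities with identical correlations

Arrange 11 taxa in a ring, with equal positive growth rates, equal self-limitation and equal noise. In the first community each taxon suppresses only its successor, with $\gamma_{k+1,k}=0.02$. In the second it suppresses only its predecessor, with the same strength.

Both communities are invariant under rotation, and a reflection exchanges them. Their Pearson, Spearman and distance correlation matrices are therefore identical, even for absolute abundances. By (2), $\kappa_{2,1,6}(\tau)$ tends to $0.02$ in the first community and to $0$ in the second.

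## Discussion

For sparse, weakly competitive Lotka–Volterra communities with independent noise, losing both time ordering and total abundance does not destroy the directed network. The dependence that SECOM measures¹ also acquires a mechanistic guarantee in this setting. Every direct competitive link forces a positive distance correlation between the true log abundances, and indirect paths cannot cancel it.

The results have limitations. They do not cover strong interactions, or the effects of a taxon that gives or receives a benefit. The constant in Assumption 1 does not depend on $d$, but it is small and has not been optimized. Finally, the denominator of (1) decays at least exponentially in $\tau$, so the plug-in estimator is far too slow for realistic sample sizes. The theorems establish that the network is a well-defined target for model-based inference from such data. The best rate for estimating it remains open.

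## Methods

### Description of some existing methods

**Compositional correlation methods.** SECOM¹, SparCC², COAT³ and CARE⁴ estimate symmetric measures of association. SECOM includes the distance correlation¹², which vanishes exactly under independence.

**Lotka–Volterra inference.** Identifiability from relative abundances has been studied for time series¹³. Existing cross-sectional methods¹⁴,¹⁵ treat samples as deterministic equilibria and use variation in which taxa are present. Here all taxa are present in every sample.

**Related ideas.** The ratio in (1) is the one associated with Kotlarski's lemma¹⁶, which recovers independent variables from their differences. We analyse it for dependent variables. The use of extremes to find causal direction appears in work on heavy-tailed structural equation models¹⁷. Our proof also uses the classical Feynman–Kac formula, the explicit solution of the logistic equation, and the saddle-point method.

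### Model set-up

The absolute abundances $X_1,\dots,X_d$ follow

$$
d\log X_j=\Big(b_j-\sum_mA_{jm}X_m\Big)dt+\sqrt{2D_j}\,dW_j,\tag{3}
$$

where $A_{jj}>0$, $D_j>0$, and the $W_j$ are independent Brownian motions. Put $\gamma_{jk}=A_{jk}/A_{kk}$ for $j\ne k$, put $\gamma_{jj}=0$, and write $\Gamma=(\gamma_{jk})$.

Distinct taxa $j,k$ are *neighbours* if $A_{jk}\ne0$ or $A_{kj}\ne0$. Taxon $k$ is *competitive* if row $k$ and column $k$ of $A$ are nonnegative. One-way suppression is allowed.

**Assumption 1.** Weak interactions. For every $j$,

$$
\sum_m\frac{|\gamma_{jm}|D_m+|\gamma_{mj}|D_j}{\min(D_j,D_m)}\le\frac1{20}.
$$

**Assumption 2.** Coexistence. All coordinates of $A^{-1}b$ are positive.

Under these assumptions, (3) has a unique stationary law (Lemma 1). Each sample is an independent draw from this law, observed through the measurement model of ref. 1:

$$
o_j=s+c_j+\log X_j+e_j.\tag{4}
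$$

The log sampling fraction $s$ is arbitrary and may depend on $X$ and $e$. The log sequencing efficiencies $c_j$ are unknown constants.

**Assumption 3.** Symmetric errors. The $e_j$ are independent of one another and of $X$. Each is integrable and symmetric, and its characteristic function has no real zeros.

This includes zero errors, and normal or Laplace errors of any unknown variance.

### Identification of direct effects

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $j,k,l$ be distinct, where $k$ and $l$ are competitive and are not neighbours. Then the denominator in (1) is nonzero for all large $\tau$, and (2) holds.*

**Theorem 2.** *Suppose Assumptions 1–3 hold, all taxa are competitive, each has at most $\Delta$ neighbours, and $d\ge4\Delta+3$. Then, for all $j\ne k$,*

$$
\gamma_{jk}=\lim_{\tau\to\infty}\ \operatorname*{median}_{l\notin\{j,k\}}\ \kappa_{jkl}(\tau).\tag{5}
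$$

*Thus two such models with the same law of observed relative abundances have the same $\Gamma$. If the errors are normal, Laplace or zero, the median computed from $n$ samples, using sample means in (1) and $\tau=(\log n)^{1/3}$, is consistent.*

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $k$ is competitive. For every $j\ne k$,*

$$
\lim_{u\to\infty}\frac{\mathbb E[\log X_j\mid\log X_k=u]}{u}=-\gamma_{jk}.
$$

*In particular, if $\gamma_{jk}>0$, then $\log X_j$ and $\log X_k$ have positive distance correlation.*

**Remark 1.** Changing the unit of $X_k$ rescales column $k$ of $A$ and can be absorbed in $c_k$. Hence $\Gamma$ is all of $A$ that the data can determine.

**Remark 2.** Some restrictions on signs and noise are necessary. If $\gamma_{jm}D_m+\gamma_{mj}D_j=0$ for all pairs, the stationary abundances are independent gamma variables, as they are without interactions⁷,⁸. Correlated environmental noise can conceal competition in the same way⁷,⁹.

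**Remark 3.** The identification statements also apply to read counts containing zeros. Suppose the counts are multinomial with probabilities proportional to $e^{o_j}$, and the depth is independent of these probabilities and has unbounded support. The law of the counts then determines all moments of the probabilities, and hence their law.

## Supplementary Methods

### Conventions

Assumptions 1 and 2 are in force. Put $x_j=A_{jj}X_j/D_j$, $y_j=\log x_j$, $\alpha_j=b_j/D_j$ and $D=\operatorname{diag}(D_j)$. We keep the relation $x_j=e^{y_j}$ for complex $y$. Write $|x|=\sum_j|x_j|$, and let $\|\cdot\|$ be the maximum norm. The letters $C,c$ denote positive constants that may change from line to line.

The generator in the $y$ coordinates is

$$
L=\sum_jD_j\partial_j^2+(b-Dx-\Gamma Dx)\cdot\nabla .
$$

Define

$$
U_{jm}=\gamma_{jm}D_m+\gamma_{mj}D_j,\qquad \bar U_{jm}=|\gamma_{jm}|D_m+|\gamma_{mj}|D_j,\qquad V(x)=\sum_{j<m}U_{jm}x_jx_m .
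$$

Assumption 1 gives

$$
\sum_m|\gamma_{jm}|\le\sum_m\frac{\bar U_{jm}}{D_m}\le\frac1{20},\qquad
\sum_{j<m}\bar U_{jm}|x_jx_m|\le\frac1{40}\sum_jD_j|x_j|^2.\tag{S1}
$$

### The stationary density

**Lemma 1.** *There is a unique stationary law, with a smooth positive density $p(y)$.*

*(i) All moments of $y$ are finite, and $p(y)\le Ce^{-0.8|x|}$.*

*(ii) The function $p$ extends to an entire function. For each $M$, we have $|p(y+z)|\le C_Mp(y)$ for all real $y$ with $|x|\le M$ and all complex $z$ with $\|z\|\le4$.*

*Proof.* Put $v=(\mathrm{Id}+\Gamma)^{-1}y$ and $\beta=(\mathrm{Id}+\Gamma)^{-1}b$. Then $v_j$ has drift $\beta_j-D_jx_j$, and $\beta_j>0$ by Assumption 2. For small $\epsilon>0$, let

$$
F=F_0+\sum_{j=1}^dF_j,\qquad F_0=e^{0.9|x|},\qquad F_j=e^{-\epsilon v_j}.
$$

Since $v=y-\Gamma v$, either $\|v\|=\max_j(-v_j)$ or $\|v\|\le2\log|x|$. Hence $e^{\epsilon\|v\|}\le CF$.

By (S1), $LF_0\le(C-c|x|^2)F_0$. Also,

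$$
LF_j=\{\epsilon(D_jx_j-\beta_j)+O(\epsilon^2)\}F_j .
$$

This is at most $-cF_j$ when $D_jx_j\le\beta_j/2$. Otherwise $v_j\ge-C-\|v\|/20$, so $(1+x_j)F_j\le CF^{1/2}$. Altogether, $LF\le C-cF$.

A nondegenerate diffusion with such a function $F$, tending to infinity, is nonexplosive and has a unique stationary law, under which $F$ is integrable¹⁸. This gives the moments. By elliptic regularity and Harnack's inequality¹⁹, the law has a smooth positive density, which solves

$$
\sum_jD_j\partial_j^2p=(b-Dx-\Gamma Dx)\cdot\nabla p-\Big(\sum_jD_jx_j\Big)p.\tag{S2}
$$

On balls of radius $1/(1+|x|)$, the rescaled equation has uniformly bounded coefficients and $|x|$ varies by $O(1)$. Harnack's inequality gives $p\le C(1+|x|)^de^{-0.9|x|}$, proving (i).

For (ii), take a cube of half-width $r$ centred at a real point $y^0$ with $|x^0|\le M$. The coefficients of (S2) are affine in $x$. On the cube, they and all their derivatives are therefore bounded by one constant depending on $M$ and $r$. We use the standard gradient estimate¹⁹

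$$
|\partial_if(y)|\le\frac{B}{8\varepsilon}\sup|f|+B\varepsilon\sup\Big|\sum_jD_j\partial_j^2f\Big|,
$$

where the suprema are over $y+[-\varepsilon,\varepsilon]^d$ and $B$ depends only on $D$.

Let $\ell(y)$ be the distance to the boundary of the cube, and put

$$
S_n=\max_{|\nu|=n}\sup_y\frac{\ell(y)^n|\partial^\nu p(y)|}{n!\,B^n},\qquad S_n^*=\max_{m\le n}S_m .
$$

For $|\nu|=n\ge1$, apply the estimate to $\partial^\nu p$ with $\varepsilon=\ell(y)/(n+1)$. On that small cube, derivatives of order $m\le n+1$ are at most $4S_m\,m!\,(B/\ell(y))^m$. By Leibniz's rule, $\partial^\nu$ of the right side of (S2) is at most

$$
C_{M,r}\,S^*_{n+1}(n+1)!\,\Big(\frac B{\ell(y)}\Big)^{n+1}\sum_{m=0}^n\frac{(r/B)^{n-m}}{(n-m)!}.
$$

Consequently,

$$
S_{n+1}\le\tfrac12S_n+\frac{C_{M,r}}{n+1}S^*_{n+1}.
$$

So $S_n^*$ is constant beyond an index $n_0(M,r)$. Interior Schauder estimates and Harnack's inequality give $S^*_{n_0}\le C_{M,r}\,p(y^0)$.

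The Taylor series at $y^0$ is therefore dominated by $C_{M,r}\,p(y^0)\sum_n(B|z|/r)^n$. Since $r$ is arbitrary and $B$ does not depend on $r$, (ii) follows. ∎

By Cauchy's estimate, $\log p$ is Lipschitz on each real convex set $\{y:|x|\le M\}$. Define

$$
p^\downarrow(y)=p(-|y_1|,\dots,-|y_d|).
$$

Then $\log p^\downarrow$ is Lipschitz on $\mathbb R^d$, with some constant $L_0$. All moments of $p^\downarrow$ are finite, so $p^\downarrow$ decays faster than any power of $\|y\|$. For $|x|\le M$ we have

$$
|p(y)|\le C_M\,p^\downarrow(\operatorname{Re}y)\ \ \text{if }\|\operatorname{Im}y\|\le4,\qquad
p(y)\ge p^\downarrow(y)/C_M\ \ \text{if }y\text{ is real}.\tag{S3}
$$

### Paths started at complex abundances

Fix a set $K$ of at most two competitive taxa that are not neighbours, and let $R$ be its complement. Put

$$
\Omega=\{y\in\mathbb C^d:\ |\operatorname{Im}y_k|<1.7\text{ for }k\in K,\ \ y_R\text{ real}\}.
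$$

It matters that $1.7>\pi/2$.

Substituting $h=e^{\sum_jx_j}p$ in (S2) gives

$$
\sum_jD_j\partial_j^2h+(-b-Dx+\Gamma Dx)\cdot\nabla h+(b\cdot x-V)h=0.\tag{S4}
$$

We construct the diffusion belonging to (S4) from any point of $\Omega$, with the real driving noise $\eta_j(t)=\sqrt{2D_j}W_j(t)-b_jt$. On continuous paths $I:[0,t_1]\to\mathbb C^d$ with $\|\operatorname{Im}I\|\le2$, define

$$
\mathcal F(I)_j=\log(1+x_jG_j),\qquad G_j(t)=D_j\int_0^te^{\eta_j+(\Gamma I)_j},
$$

using the principal logarithm.

**Lemma 2.** *For $y\in\Omega$, the map $\mathcal F$ has a unique fixed point $I$. It is holomorphic in $y_K$ and 2-Lipschitz in $y$, uniformly in time. For any real path $I^0$,*

$$
\sup_{[0,t_1]}\|I-I^0\|\le2\sup_{[0,t_1]}\|\mathcal F(I^0)-I^0\|.\tag{S5}
$$

*Put $Z=y+\eta-(\mathrm{Id}-\Gamma)I$, $\xi_j=e^{Z_j}$ and $N_k(t)=D_k\int_0^t|\xi_k|$. Then $\dot I=D\xi$. For $j\in R$ and $k\in K$,*

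$$
|\arg\xi_j|\le0.2,\qquad \cos\arg(\xi_j\xi_k)\ge\begin{cases}-1/2&\text{always},\\ \ \ 1/2&\text{if }N_k\ge2.\end{cases}\tag{S6}
$$

*Proof.* By (S1), the integrand of $G_j$ has argument at most $0.1$ in modulus. Hence $|\arg G_j|\le0.1$ and $|\arg(x_jG_j)|\le1.8$, so $\mathcal F$ preserves its domain.

Let $G_j^*$ be defined like $G_j$, with the integrand replaced by its modulus. Then $|G_j|\ge\cos(0.1)G_j^*$, and

$$
|1+x_jG_j|\ge\sin(1.8)\max(1,|x_jG_j|)\ge0.96\max(1,|x_j|G_j^*).\tag{S7}
$$

The derivative of $\mathcal F$ thus has norm at most $1/0.96$ in $y$ and at most $1/19.2$ in $I$. Both domains are convex. The contraction principle gives the fixed point, the Lipschitz bound and (S5). Uniform convergence of the iterates gives holomorphy.

Differentiating the fixed-point equation gives $\dot I=D\xi$, where

$$
\xi_j=\frac{e^{\eta_j+(\Gamma I)_j}}{x_j^{-1}+G_j}.
$$

So $|\arg\xi_j|\le0.2$ on $R$ and $|\arg\xi_k|\le1.8$ on $K$. Since $\cos2>-1/2$, this proves the first two claims in (S6).

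Finally, (S7) gives $0.96N_k\le1+\log^+(|x_k|G_k^*)$. If $N_k\ge2$, it follows that $|x_kG_k|\ge2$, and so $|\arg\xi_k|\le0.2+\pi/6$. The last claim follows because $0.4+\pi/6<\pi/3$. ∎

We stop these paths at a time that does not depend on $y$. Divide time into blocks of length $\delta\le1$. Call a block *quiet* if $\eta$ stays within distance 1 of its value at the start of the block. Let $T$ be the end of the first quiet block, and put

$$
H=T+\sup_{t\le T}\|\eta(t)\|.
$$

For any given $\lambda$, we have $\mathbb Ee^{\lambda H}<\infty$ when $\delta$ is small enough. Indeed, let $H_1=\sup_{t\le\delta}\|\eta(t)\|$. The expectation is bounded by a geometric series with ratio $\mathbb E[e^{\lambda(\delta+H_1)};H_1>1]$, and this ratio tends to zero with $\delta$.

Below, $\lambda$ denotes constants that do not depend on $\delta$, whereas $C$ and $c$ may. Only finitely many values of $\lambda$ occur. We fix $\delta$ small enough that all the resulting exponential moments of $H$ are finite.

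Define

$$
J(t)=\sum_{k\in K,\ j\in R}U_{jk}\int_0^t|\xi_j\xi_k|,\qquad P(y)=e^{\alpha\cdot I(T)}h(Z(T)).
$$

Every $U_{jk}$ in this sum is nonnegative, and it is positive exactly when $j$ and $k$ are neighbours.

**Lemma 3.** *For $y\in\Omega$, we have $|\xi(T)|\le C$ and*

$$
h(y)=\mathbb E\Big[e^{-\int_0^TV(\xi)}P(y)\Big].\tag{S8}
$$

*Moreover,*

$$
\big|e^{\sum_{k\in K}x_k}p(y)\big|\le e^{-0.7|x_R|}\Big(\mathbb E\big[e^{\lambda T-J(T)/4}|P(y)|^2\big]\Big)^{1/2},\tag{S9}
$$

$$
\big|e^{\sum_{k\in K}x_k}p(y)\big|\le C(1+|x_K|)^\lambda e^{-|x_R|/2}\,p^\downarrow(\operatorname{Re}y).\tag{S10}
$$

*Proof.* **The endpoint.** First let $y$ be real. On a quiet block, let $\eta'$ be the increment of $\eta$ and put $g=\max_jD_j\xi_je^{-\eta_j'}$. By (S1), almost everywhere,

$$
\dot g\le(-e^{-1}+e/20)g^2\le-g^2/5 .
$$

Hence $g(T)\le5/\delta$ for every starting point. Comparing $y$ with $\operatorname{Re}y$ through the Lipschitz bound gives $|\xi(T)|\le C$ on all of $\Omega$.

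Also $\|\operatorname{Im}Z\|\le4$, so (S3) yields

$$
|P(y)|\le Ce^{\alpha\cdot\operatorname{Re}I(T)}p^\downarrow(\operatorname{Re}Z(T)).\tag{S11}
$$

Taking $I^0=0$ in (S5) gives $\sup_{[0,T]}\|I\|\le C+2H+2\log(1+|x|)$. Therefore

$$
|P(y)|\le Ce^{\lambda H}(1+|x|)^\lambda p^\downarrow(\operatorname{Re}y).\tag{S12}
$$

**A supermartingale.** For $j\in R$, put

$$
\rho_j=0.4+2\sum_{k\in K}\frac{U_{jk}}{D_k}(2-N_k)_+ .
$$

By (S1), $\rho_j\in[0.4,0.6]$. Let

$$
\Theta_t=\exp\Big\{-2\operatorname{Re}\int_0^tV(\xi)+\tfrac14J(t)+\sum_{j\in R}\rho_j(t)|\xi_j(t)|\Big\}.
$$

By Itô's formula, the drift of $\Theta$ divided by $\Theta$ has four kinds of terms.

1. The linear terms are $\rho_j(D_j-b_j)|\xi_j|$, for $j\in R$.
2. The square terms are $-\rho_j(\cos\arg\xi_j-\rho_j)D_j|\xi_j|^2$, for $j\in R$. By (S6), each is at most $-D_j|\xi_j|^2/5$.
3. Pairs within $R$ contribute at most $2.6\sum_{j<m}\bar U_{jm}|\xi_j\xi_m|$. By (S1), this is at most $0.065\sum_{j\in R}D_j|\xi_j|^2$.
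4. For $j\in R$ and $k\in K$, we have $0\le\gamma_{jk}D_k\le U_{jk}$ because $k$ is competitive. This pair contributes at most
$$
U_{jk}|\xi_j\xi_k|\big\{0.6+0.25-2\cos\arg(\xi_j\xi_k)-2\cdot\mathbf 1(N_k<2)\big\},
$$
which is nonpositive by (S6).

There is no term within $K$, since its members are not neighbours. The sum is bounded above by a constant $\lambda$. Hence $e^{-\lambda t}\Theta_t$ is a positive supermartingale, with $\Theta_0\le e^{0.6|x_R|}$. The Cauchy–Schwarz inequality gives

$$
\mathbb E\Big|e^{-\int_0^TV(\xi)}P(y)\Big|\le e^{0.3|x_R|}\Big(\mathbb E\big[e^{\lambda T-J(T)/4}|P(y)|^2\big]\Big)^{1/2}.\tag{S13}
$$

**The representation.** For real $y$, (S4) shows that

$$
e^{\alpha\cdot I(t)-\int_0^tV(\xi)}h(Z(t))
$$

is a local martingale. Use the supermartingale above with $K=\emptyset$, together with $h\le Ce^{0.2|x|}$ from Lemma 1. At any stopping time $\sigma\le T$, the local martingale is at most $C(y)e^{\lambda H}(e^{-\lambda\sigma}\Theta_\sigma)^{1/2}$.

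This is a fixed square-integrable variable times a family bounded in $L^2$, so it is uniformly integrable. Optional stopping proves (S8) for real $y$.

The integrand of (S8) is holomorphic in $y_K$, because $T$ does not depend on $y$. Its expected modulus is locally bounded by (S12) and (S13), so its expectation is holomorphic too. The identity theorem extends (S8) to $\Omega$. Now (S13) gives (S9), and (S12) gives (S10). ∎

### The community during a bloom

Let $K$ be nonempty and let $\tau$ be large. Write $\alpha_K=\sum_{k\in K}\alpha_k$. For $j\in R$, put

$$
\gamma_j=\sum_{k\in K}\gamma_{jk}\in[0,\tfrac1{20}],\qquad \tilde y_j=y_j+\gamma_j\log\tau .
$$

A taxon that suppresses a member of $K$, but is suppressed by none, needs a further centring. Put $a_j=\log\log\tau$ if $j$ has a neighbour in $K$ and $\gamma_j=0$, and put $a_j=0$ otherwise. Define

$$
\hat y_j=\tilde y_j+a_j,\qquad w_j=\tau^{\gamma_j}e^{a_j},\qquad Q=1+\max_{j\in R}x_jw_j .
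$$

Thus $x_jw_j=e^{\hat y_j}$. Also $w_j\to\infty$ if $j$ has a neighbour in $K$, and $w_j=1$ otherwise. Finally, let

$$
\pi_\tau(y_R)=p^\downarrow\big(0_K,(|\hat y_j|+a_j)_{j\in R}\big),\qquad m(\tau)=\int\pi_\tau\,dy_R .
$$

Since $\log p^\downarrow$ is Lipschitz,

$$
|\log m(\tau)-\log m(\tau')|\le L_0\,|\log\log\tau-\log\log\tau'|.\tag{S14}
$$

In particular, $m(\tau)\ge c(\log\tau)^{-L_0}$.

For every $n$, the integral $\int(|\hat y_j|+a_j)^n\pi_\tau$ is at most $\int|y_j|^np^\downarrow(0_K,y_R)\,dy_R$, which is finite. Hölder's inequality with $n>L_0$ therefore gives

$$
\int|\tilde y_j|\,\pi_\tau\,dy_R=o\big(m(\tau)\log\tau\big).\tag{S15}
$$

**Lemma 4.** *Let $y_k=\log\tau+\zeta_k$ for $k\in K$, where $\zeta$ ranges over a compact subset of $\{\|\operatorname{Im}\zeta\|<1.7\}$. For large $\tau$ and all real $y_R$,*

$$
\big|e^{\sum_{k\in K}x_k}p(y)\big|\le C\tau^{\alpha_K}\pi_\tau(y_R)/Q.\tag{S16}
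$$

*If $\zeta=0$ and all $\hat y_j\le0$, the left side is at least $c\,\tau^{\alpha_K}\pi_\tau(y_R)$.*

*Proof.* Compare $I$ with $I^0(t)=\log(1+\tau t)\mathbf 1_K$ on $[0,t_1]$, where $t_1\le T$. By the Lipschitz bound, taking $\zeta=0$ in this comparison costs only a constant.

For $k\in K$ we have $(\Gamma I^0)_k=0$, so $|\mathcal F(I^0)_k-I^0_k|\le C+H$. For $j\in R$ we have $0\le\mathcal F(I^0)_j\le\log(1+D_jt_1Qe^H)$. By (S5),

$$
\sup_{[0,t_1]}\|I-I^0\|\le C+2H+2\log(1+t_1Q).\tag{S17}
$$

**The endpoint.** Take $t_1=T$. Then $I(T)$ is within $C+\lambda(H+\log Q)$ of $(\log\tau)\mathbf 1_K$. Similarly, $Z(T)$ is within $C+\lambda(H+\log Q)$ of $(0_K,\tilde y)$. Also, $|\tilde y_j|$ differs from $|\hat y_j|+a_j$ by at most $2\log Q$. Hence (S11) gives

$$
|P(y)|\le Ce^{\lambda H}Q^\lambda\tau^{\alpha_K}\pi_\tau(y_R).\tag{S18}
$$

**Decay in $Q$.** We claim that

$$
Q^{1/2}\le Ce^{\lambda H}\big(1+J(T)+|x_R|\big).\tag{S19}
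$$

We may assume $Q\ge2$, and choose $j\in R$ with $x_jw_j\ge Q/2$. If $j$ has no neighbour in $K$, then $x_j\ge Q/2$. If $Q>\tau^{1/2}$, then $w_j\le C\tau^{1/4}$ gives $x_j\ge cQ^{1/2}$. In both cases (S19) holds.

In the remaining case, $j$ has a neighbour $k\in K$ and $Q\le\tau^{1/2}$. Take $t_1=\delta/Q$, so that $\tau t_1\ge\delta\tau^{1/2}$. By (S17),

$$
J(T)\ge U_{jk}\int_0^{t_1}|\xi_j\xi_k|\ge ce^{-\lambda H}x_j\int_0^{t_1}\tau(1+\tau t)^{\gamma_j-1}dt .
$$

The last integral is at least $c(\tau/Q)^{\gamma_j}$ if $\gamma_j>0$, and at least $c\log\tau$ if $\gamma_j=0$. In either case it is at least $cw_jQ^{-1/20}$. This proves (S19).

For any fixed $n$, it follows that

$$
e^{-J(T)/8-0.7|x_R|}\le Ce^{2n\lambda H}Q^{-n}.
$$

Choose $n$ to exceed the exponent of $Q$ in (S18) by one. Substituting in (S9) gives (S16).

**The lower bound.** Now $y$ is real, $Q\le2$, and the integrand of (S8) is positive. Restrict to the event that the first block is quiet, on which $T=\delta$ and $H\le2$.

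By (S17), $\|I-I^0\|\le C$ on this event. So $\xi_j\le C$ for $j\in R$, and $\int_0^T\xi_j\xi_k\le Cx_jw_j\le C$ for neighbours $j\in R$ and $k\in K$. Thus $\int_0^TV(\xi)\le C$.

By (S3), $P(y)\ge c\tau^{\alpha_K}p^\downarrow(0_K,\tilde y)=c\tau^{\alpha_K}\pi_\tau(y_R)$. Since $|x_R|\le d$, the lower bound follows. ∎

Let $g(y_K)=\exp\sum_{k\in K}(\alpha_ky_k-x_k)$, and define

$$
q(y_K)=\frac1{g(y_K)}\int p(y)\,dy_R,\qquad q_\tau=q\big((\log\tau)\mathbf 1\big).
$$

By (S10), $q$ is holomorphic for $\|\operatorname{Im}y_K\|<1.7$. The set $\{\hat y\le0\}$ carries the fraction $2^{-\#R}$ of $m(\tau)$. Lemma 4 therefore gives

$$
c\,m(\tau)\le q_\tau\le C\,m(\tau).\tag{S20}
$$

The next lemma excludes cancellation at complex abundances.

**Lemma 5.** *Let $K=\{k,l\}$. Then $q((\log\tau)\mathbf 1+\zeta)/q_\tau\to1$ locally uniformly on $\{\|\operatorname{Im}\zeta\|<1.7\}$.*

*Proof.* By Lemma 4, the functions

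$$
\Phi_\tau(\zeta)=q((\log\tau)\mathbf 1+\zeta)/m(\tau)
$$

are locally uniformly bounded. By Montel's theorem and (S20), it suffices to show that every subsequential limit $\Phi$ is constant.

Stationarity, applied to test functions of $y_K$ alone, gives

$$
\sum_{\nu\in K}(\partial_\nu+\alpha_\nu-x_\nu)\big(D_\nu\partial_\nu q+q^{(\nu)}\big)=0,\qquad
q^{(\nu)}=\frac1g\int(\Gamma Dx)_\nu\,p\,dy_R .
$$

By (S10), this identity extends to the complex strip.

The sum $(\Gamma Dx)_\nu$ involves only neighbours $j\in R$ of $\nu$. For these, $x_j/Q\le1/w_j\to0$. Hence (S16) gives $q^{(\nu)}((\log\tau)\mathbf 1+\zeta)/m(\tau)\to0$ locally uniformly, together with its derivatives. Dividing the identity by $\tau m(\tau)$ and passing to the limit, we obtain

$$
D_ke^{\zeta_k}\partial_k\Phi+D_le^{\zeta_l}\partial_l\Phi=0 .
$$

Put $u_\nu=e^{-\zeta_\nu}/D_\nu$. The region $\|\operatorname{Im}\zeta\|<\pi/2$ becomes a product of two right half-planes, on which $(\partial_{u_k}+\partial_{u_l})\Phi=0$. This product is convex, and $u_k-u_l$ takes every complex value on it. Therefore $\Phi=f(u_k-u_l)$ for an entire function $f$.

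Let $\mathcal S$ be the compact set of $\zeta$ in this region with $u_l=2$ and $|u_k-2|\le1$. For any fixed $M\ge1$,

$$
\Phi_\tau\big(\zeta-(\log M)\mathbf 1\big)=\Phi_{\tau/M}(\zeta)\,\frac{m(\tau/M)}{m(\tau)}.
$$

The last ratio tends to 1 by (S14). So on the disc of radius $M$, $|f|$ is at most $\limsup_\tau\sup_{\mathcal S}|\Phi_\tau|$, which does not depend on $M$. By Liouville's theorem $f$ is constant. By the identity theorem, $\Phi$ is constant on the whole strip. ∎

### Proof of Theorem 1

Take $K=\{k,l\}$, so that $\gamma_j=\gamma_{jk}+\gamma_{jl}$. Put

$$
\phi_0(\tau)=\int e^{i\tau(y_k-y_l)}p\,dy,\qquad \phi_1(\tau)=\int(y_k-y_j)e^{i\tau(y_k-y_l)}p\,dy .
$$

**Moving the contour.** For $r\in\mathbb R$, let

$$
\theta(r)=0.1\tanh r,\qquad z(r)=r+i\big(\tfrac\pi2-\theta(r)\big),\qquad\psi(r)=iz(r)-e^{z(r)}.
$$

In both integrals, move the contours to

$$
y_k=\log\tau+z(r_1),\qquad y_l=\log\tau+\overline{z(r_2)}.
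$$

These contours lie in $\Omega$, and (S10) justifies the move. At the left ends, $p^\downarrow$ decays faster than any power. At the right ends, the imaginary parts stay bounded away from $\pm\pi/2$, so $e^{-x_k}$ and $e^{-x_l}$ decay doubly exponentially.

On the new contours,

$$
e^{i\tau(y_k-y_l)-x_k-x_l}=e^{\tau\psi(r_1)+\tau\overline{\psi(r_2)}}.
$$

Elementary estimates give

$$
\operatorname{Re}\psi(r)+\frac\pi2=\theta(r)-e^r\sin\theta(r)\le\begin{cases}-cr^2,&|r|\le1,\\-c(1+e^r),&|r|>1.\end{cases}\tag{S21}
$$

By (S10) and (S21), the region $\max(|r_1|,|r_2|)>1$ contributes $O(e^{-(\pi+c)\tau})$ to each integral. By (S14) and (S20), this is negligible compared with the main term below.

**The denominator.** On $|r_1|,|r_2|\le1$, integrate over $y_R$. The integrand of $\phi_0$ becomes

$$
\tau^{\alpha_K}e^{\alpha_kz(r_1)+\alpha_l\overline{z(r_2)}}\,e^{\tau\psi(r_1)+\tau\overline{\psi(r_2)}}\,q(y_K)\,z'(r_1)\overline{z'(r_2)} .
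$$

Here $q(y_K)=(1+o(1))q_\tau$ uniformly, by Lemma 5. Also $\psi'(0)=0$, and $\psi''(0)=-iz'(0)^2$ has negative real part. Rescale $r_1$ and $r_2$ by $\tau^{-1/2}$ and use (S21) for dominated convergence. This gives

$$
|\phi_0(\tau)|=(2\pi+o(1))\,\tau^{\alpha_K-1}e^{-\pi\tau}q_\tau.\tag{S22}
$$

In particular, $\phi_0(\tau)\ne0$ for large $\tau$.

**The numerator.** On the contour,

$$
y_k-y_j=(1+\gamma_j)\log\tau+z(r_1)-\tilde y_j .
$$

By (S15), (S16) and (S21), the last two terms contribute

$$
o\big(\tau^{\alpha_K-1}e^{-\pi\tau}m(\tau)\log\tau\big).
$$

Together with (S20) and (S22), this gives

$$
\phi_1(\tau)/\phi_0(\tau)=(1+\gamma_{jk}+\gamma_{jl}+o(1))\log\tau .
$$

**The observations.** The sampling fraction cancels from (1). By Assumption 3, the denominator in (1) is $\phi_0(\tau)$ times a nonzero factor. The ratio of expectations in (1) equals

$$
\frac{\phi_1(\tau)}{\phi_0(\tau)}+\text{constant}+\frac{\mathbb E[e_k\exp(i\tau e_k)]}{\mathbb E[\exp(i\tau e_k)]},
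$$

where the constant comes from the efficiencies and the change of units. The last term is purely imaginary because $e_k$ is symmetric. Taking real parts proves (2). ∎

### Proof of Theorem 2

There are $d-2\ge4\Delta+1$ choices of $l$, and at most $2\Delta$ of them are neighbours of $j$ or $k$. For a strict majority, Theorem 1 therefore gives $\kappa_{jkl}(\tau)\to\gamma_{jk}$. This proves (5).

Now let $\tau=(\log n)^{1/3}$, with normal, Laplace or zero errors. For each $l$ in this majority, (S14), (S20) and (S22) show that the denominator in (1) has modulus at least $n^{-o(1)}$. The numerator is bounded, and both sample means have error $O_p(n^{-1/2})$. The sample and population ratios thus differ by $o_p(1)$, and the median is consistent. ∎

### Proof of Theorem 3

Take $K=\{k\}$ and $\zeta=0$. By (S16) and (S20), the conditional density of $y_R$ given $y_k=\log\tau$ is at most $C\pi_\tau/m(\tau)$. By (S15),

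$$
\mathbb E\big[\,|y_j+\gamma_{jk}\log\tau|\ \big|\ y_k=\log\tau\big]=o(\log\tau).
$$

Each $y_j$ differs from $\log X_j$ by a constant, so the limit follows. If $\gamma_{jk}>0$, the regression function is not constant. The two log abundances are then dependent and integrable, so their distance correlation is positive¹². ∎
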